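\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\cL}{{\cal L}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cQ}{{\cal Q}}
\newcommand{\cV}{{\cal V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{Static Carrier Allocations Approach Time Sharing at Every Link in Locally Interfering Networks of Any Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-carrier CSMA reaches the optimal utility only as a time average, by moving each carrier among many schedules. We ask how much a link must lose if each carrier keeps one schedule forever. Known general bounds need a number of carriers that grows with the logarithm of the network size. We remove this dependence.

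Suppose that each feasibility constraint lies within a group of links and is preserved when links are switched off. Let $h_\ell$ be the sum of $\ln|Q|$ over the groups $Q$ containing link $\ell$, and let $r_\ell$ be its peak rate on one carrier. For every throughput vector $\gamma$ achievable by time sharing, some static allocation gives every link at least $\gamma_\ell-2\sqrt{h_\ell r_\ell\gamma_\ell}$. Carriers may differ, rates may be multiple, and no geometry is assumed. Given an explicit time-sharing solution, we attain this bound in polynomial time with $h_\ell+2$ in place of $h_\ell$.

On conflict graphs of maximum degree $\Delta$ with identical carriers, $O(\Delta/\eps^2)$ carriers therefore keep every link's loss below an $\eps$ fraction of the total bandwidth. The exponent of $\eps$ is optimal, and $O(\log\Delta)$ carriers do not suffice even for constant $\eps<1/4$. The result extends to the SINR model with hard power budgets, given a noise margin and budgets that cover enough carriers.
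\end{abstract}

\section{Introduction}

An OFDM network can separate interfering transmissions in time or in frequency. Utility-optimal CSMA \cite{JW,Liu,Pro} relies on time. It lets the schedule wander at random and tunes the access rates until the long-run throughputs are right. Andrews and Zhang \cite{AZ} brought this approach to heterogeneous LTE systems. Their algorithm, MMUO, handles several rates on each of many carriers, with a different feasibility region on each carrier.

The throughputs of such an algorithm are averages, and a link can wait a long time for its share, even with several carriers \cite{Liu,Zocca}. An operator would prefer to fix one schedule on each carrier and leave it there. No link would then wait for a turn, and interference would not fluctuate. The question is whether the carriers can do the work of time sharing, for all links at once.

Stopping MMUO at a typical instant does not achieve this. Take $n/2$ disjoint pairs of conflicting links and $C$ carriers. In the stationary regime each link is idle on all carriers with probability at least $2^{-C}$, so in a large network some links get nothing. For a general network the best bounds we know come from random sampling or multiplicative weights \cite{Alt,LY,Young}. They need $O(\eps^{-2}\log n)$ carriers for accuracy $\eps$. The virtual multi-channel CSMA of Huang and Lin \cite{HL} likewise uses a number of channels that grows as $\log n$.

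Interference is local, so one may hope that the size of the network is irrelevant. Two natural arguments fail to show this. The local lemma does not apply to sampled schedules, because a near-optimal schedule can be correlated across the whole network. Cutting the network into small pieces does not work either, since on an expander a constant fraction of the links lie on a boundary.

Our main result is that the size of the network is indeed irrelevant. Assume that each feasibility constraint lies within a group of links and is preserved when links are switched off. Then any time-sharing throughputs $\gamma$, and in particular the utility-optimal ones, can be replaced by a static allocation in which \emph{every} link $\ell$ loses at most
\[
2\sqrt{h_\ell\, r_\ell\,\gamma_\ell},\qquad h_\ell=\sum_{\text{groups }Q\ni\ell}\ln|Q| .
\]
Here $r_\ell$ is the link's peak rate on one carrier. A link whose throughput is worth $4h_\ell/\eps^2$ carriers at peak rate keeps a $1-\eps$ fraction of it, however large the rest of the network is. With a single group, $h_\ell=\ln n$ and we recover the classical bound.

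The proof rests on a property of maximum-weight schedules under local constraints. Such a schedule stays nearly optimal when the weights are multiplied by a factor that varies slowly from group to group, even if that factor has a huge range overall. So only the \emph{share} of a link's weight within each of its groups has to be right. We run multiplicative updates on these shares, and the cost of learning them is $h_\ell$.

The paper is organized as follows.
\begin{itemize}
\item Section~\ref{s:abs} adds a locality assumption to the abstract model of \cite{AZ}.
\item Sections~\ref{s:algo} and~\ref{s:analysis} give the algorithm and prove the main theorem. We deduce that on bounded-degree graphs the fractional chromatic number is approximated by $b$-fold colorings with bounded $b$.
\item Section~\ref{s:concrete} treats SINR constraints and power budgets that couple the carriers.
\item Section~\ref{s:imp} gives a polynomial-time version, which takes an explicit time-sharing solution as input.
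\item Section~\ref{s:lower} proves two lower bounds for conflict graphs.
\item Section~\ref{s:prev} discusses earlier work.
\end{itemize}

\section{Abstract Model}
\label{s:abs}

There is a set $\cL$ of links and there are carriers $c=1,\dots,C$. A \emph{schedule} specifies the rate of each link on one carrier. To handle power budgets later, we let a schedule have further coordinates, called \emph{meters}, which record the use of a resource. We want rates to be large and meter readings to be small. The reader may ignore meters until Section~\ref{s:concrete}. Let $\cV$ be the set of all links and meters, and let $n=|\cV|\ge3$.

Let $\cN_c$ be the set of feasible schedules on carrier $c$. A \emph{time-sharing solution} chooses $y^c\in\conv\cN_c$ for each $c$ and has totals $\gamma=\sum_c y^c$. The problem addressed by MMUO is to maximize $\sum_{\ell\in\cL}U(\gamma_\ell)$ over these solutions, for a concave utility $U$. A \emph{static allocation} chooses $x^c\in\cN_c$ for each $c$ and has totals $X=\sum_c x^c$.

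Locality is described by a family $\cQ$ of nonempty subsets of $\cV$, called \emph{groups}, which covers $\cV$. Write $\cQ_v$ for the set of groups containing $v$, and put
\[
\kappa_v=|\cQ_v|,\qquad \kappa=\max_v\kappa_v,\qquad h_v=\sum_{Q\in\cQ_v}\ln|Q| .
\]
For schedules $x,z$ and $S\subseteq\cQ$, the \emph{splice} of $z$ into $x$ on $S$ is the vector whose coordinate $v$ equals
\[
\begin{cases}
z_v&\text{if }\cQ_v\subseteq S,\\
x_v&\text{if }\cQ_v\cap S=\emptyset,\\
0&\text{otherwise.}
\end{cases}
\]
We make two assumptions.
\begin{enumerate}
\item[(A1)] Each $\cN_c$ is a finite nonempty subset of $\prod_v[0,r_v]$, where $r_v>0$.
\item[(A2)] Every splice of two schedules in $\cN_c$ is in $\cN_c$.
\end{enumerate}

Assumption (A2) holds whenever $\cN_c$ is defined by constraints each of which involves only one group and remains true when coordinates are set to zero. Indeed, on a group $Q\in S$ the splice is $z$ with some coordinates set to zero, and on a group $Q\notin S$ it is $x$ with some coordinates set to zero. Here are some examples.
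\begin{itemize}
\item For a conflict graph of maximum degree $\Delta$, take the edges as groups, with a singleton for each isolated link. Then $h_\ell\le\Delta\ln2$.
\item If each link contends in at most $\kappa$ collision domains of at most $k$ links, then $h_\ell\le\kappa\ln k$.
\item Any feasibility region satisfies (A2) with the single group $\cV$, and then $h_\ell=\ln n$.
\end{itemize}

\section{Multi-carrier, Multi-rate Allocation Algorithm}
\label{s:algo}

The algorithm {\sc Freeze} receives a time-sharing solution $y^1,\dots,y^C$ and fixes the carriers one at a time. Its parameters are a number $\theta>0$ and a step size $\beta_v\in(0,1/2]$ for each coordinate.

It keeps positive weights $w=(w_v)$. Write $w(Q)=\sum_{v\in Q}w_v$. The \emph{score} of a schedule is
\[
W(x)=\sum_{v\text{ link}}w_v\frac{\beta_vx_v}{r_v}-\sum_{v\text{ meter}}w_v\frac{\beta_vx_v}{r_v}.
\]
The role of a virtual queue is played by
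\begin{equation}
\Lambda_v(w)=\theta\ln w_v+\sum_{Q\in\cQ_v}\ln\frac{w_v}{w(Q)} .
\label{eq:lambda}
\end{equation}
Thus a link with a long virtual queue holds a large share of the weight in its groups. The first term makes $\Lambda$ invertible.

\begin{lemma}
\label{l:fixed}
For every $D\in\mathbb R^{\cV}$ there is a unique positive $w$ with $\Lambda(w)=D$. The vector $u=\ln w$ is the fixed point of
\begin{equation}
T_v(u)=\frac{1}{\theta+\kappa_v}\Big(D_v+\sum_{Q\in\cQ_v}\ln\sum_{j\in Q}e^{u_j}\Big),
\label{eq:T}
\end{equation}
which contracts the maximum norm by the factor $\kappa/(\kappa+\theta)$.
\end{lemma}
\begin{proof}
We have $\Lambda_v(e^u)-D_v=(\theta+\kappa_v)(u_v-T_v(u))$. Each function $u\mapsto\ln\sum_{j\in Q}e^{u_j}$ is $1$-Lipschitz in the maximum norm. Apply the contraction mapping theorem.
\end{proof}

To compare a schedule $x$ with a target $y$, define
\[
\big(a_v(x,y),\,b_v(x,y)\big)=\frac{\beta_v}{r_v}\cdot
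\begin{cases}(y_v,x_v)&v\text{ a link},\\ (x_v,y_v)&v\text{ a meter}.\end{cases}
\]
Both numbers lie in $[0,\beta_v]$. The virtual queue changes by
\[
d_v(x,y)=\ln\big(1+a_v(x,y)\big)+\ln\big(1-b_v(x,y)\big).
\]

\begin{algorithm}[t]
\caption{{\sc Freeze}$(y^1,\dots,y^C;\theta,\beta)$}
\begin{algorithmic}
\STATE $w_v\leftarrow1$ for all $v$
\FOR{$c=1,\dots,C$}
\STATE $x^c\leftarrow$ a schedule in $\cN_c$ of maximum score $W$
\STATE $D\leftarrow\Lambda(w)+d(x^c,y^c)$
\STATE $w\leftarrow\Lambda^{-1}(D)$
\ENDFOR
\RETURN $x^1,\dots,x^C$
\end{algorithmic}
\end{algorithm}

\section{Analysis}
\label{s:analysis}

\begin{theorem}
\label{t:main}
Assume (A1) and (A2). Let $\gamma$ be the totals of any time-sharing solution, and fix $\beta_v\in(0,1/2]$ for each meter $v$. There is a static allocation whose totals satisfy
\begin{align}
X_\ell&\ge\gamma_\ell-2\sqrt{h_\ell r_\ell\gamma_\ell}&&\text{for every link }\ell,\label{eq:link}\\
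(1-\beta_v)X_v&\le\gamma_v+h_vr_v/\beta_v&&\text{for every meter }v.\label{eq:meter}
\end{align}
\end{theorem}

In particular, suppose $\gamma_\ell\ge4h_\ell r_\ell/\eps^2$ for all links. Then $X_\ell\ge(1-\eps)\gamma_\ell$ for all links, and so $\sum_\ell U(X_\ell)\ge\sum_\ell U((1-\eps)\gamma_\ell)$ for every nondecreasing $U$.

The proof has three steps. We first show that a schedule of maximum score is good for many weightings at once. We then use this to show that the total weight never increases. Finally we read off the throughputs. The lemmas allow an error $\eta$, which is zero here and will be positive in Section~\ref{s:imp}.

\subsection{Maximum-score schedules under a change of weights}

Fix weights $w$, a schedule $x\in\cN_c$ and a target $y\in\conv\cN_c$. For $S\subseteq\cQ$ put
\begin{multline*}
\Gamma(x,y,S)=\sum_vw_v\Big(a_v(x,y)\,\one[\cQ_v\subseteq S]\\
-b_v(x,y)\,\one[\cQ_v\cap S\ne\emptyset]\Big).
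\end{multline*}
Call $x$ \emph{$\eta$-stable} for $(w,y)$ if $\Gamma(x,y,S)\le\eta$ for all $S$.

\begin{lemma}
\label{l:splice}
For $z\in\cN_c$, splicing $z$ into $x$ on $S$ raises the score by at least $\Gamma(x,z,S)$. Consequently, a schedule whose score is within $\eta$ of the maximum over $\cN_c$ is $\eta$-stable for every $y\in\conv\cN_c$.
\end{lemma}
\begin{proof}
Let $I=\one[\cQ_v\subseteq S]$ and $J=\one[\cQ_v\cap S\ne\emptyset]$, so that $I\le J$. The splice changes coordinate $v$ by $z_vI-x_vJ$. For a link, this contributes exactly the term of $v$ in $\Gamma$. For a meter the score involves the negative of this change, and $x_vJ-z_vI\ge x_vI-z_vJ$. The second claim follows from (A2), because $\Gamma(x,y,S)$ is affine in $y$.
\end{proof}

\begin{lemma}
\label{l:threshold}
Let $x$ be $\eta$-stable for $(w,y)$. Assign a number $g_Q\in[0,G]$ to each group, and let $g_v^-$ and $g_v^+$ be the minimum and maximum of $g_Q$ over $\cQ_v$. Then
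\[
\sum_vw_v\big(a_v(x,y)\,g_v^--b_v(x,y)\,g_v^+\big)\le\eta G .
\]
\end{lemma}
\begin{proof}
Let $S_t=\{Q:g_Q>t\}$. Then $\cQ_v\subseteq S_t$ exactly when $t<g_v^-$, and $\cQ_v$ meets $S_t$ exactly when $t<g_v^+$. So the left side equals $\int_0^G\Gamma(x,y,S_t)\,dt$.
\end{proof}

\subsection{The total weight}

Let $\varphi(\rho)=\rho-1-\ln\rho$. This function is nonnegative on $(0,\infty)$ and increasing on $[1,\infty)$.

\begin{lemma}
\label{l:scalar}
Let $a,b\in[0,1/2]$ and $\rho_1,\dots,\rho_k>0$, where $k\ge1$. Then
\[
\ln(1+a)+\ln(1-b)\le a\min_i\rho_i-b\max_i\rho_i+\sum_i\varphi(\rho_i).
\]
\end{lemma}
\begin{proof}
For $t>-1$ and $\rho>0$,
\begin{equation}
t\rho+\varphi(\rho)-\ln(1+t)=\varphi\big((1+t)\rho\big)\ge0 .
\label{eq:basic}
\end{equation}
If $k\ge2$, choose two distinct indices at which the minimum and the maximum are attained. Apply (\ref{eq:basic}) with $t=a$ at the first and $t=-b$ at the second, and add. If $k=1$, apply (\ref{eq:basic}) with $t=a-b$ and use $(1+a)(1-b)\le1+a-b$.
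\end{proof}

The next lemma is the heart of the argument. Put $G=e^{1+1/\theta}$.

\begin{lemma}
\label{l:potential}
Let $x$ be $\eta$-stable for $(w,y)$, and let $w'$ be positive weights with $\Lambda(w')\le\Lambda(w)+d(x,y)$ in every coordinate. Then
\[
w'(\cV)\le w(\cV)+\eta G/\theta .
\]
\end{lemma}
\begin{proof}
We omit the arguments $(x,y)$. For $v\in Q$ define
\[
\sigma_v=\frac{w_v}{w'_v},\qquad f_Q=\frac{w'(Q)}{w(Q)},\qquad\rho_{v,Q}=\sigma_vf_Q,
\]
and let
\[
E_v=\theta\varphi(\sigma_v)+\sum_{Q\in\cQ_v}\varphi(\rho_{v,Q}).
\]
By (\ref{eq:lambda}),
\[
\Lambda_v(w')-\Lambda_v(w)=-\theta\ln\sigma_v-\sum_{Q\in\cQ_v}\ln\rho_{v,Q}.
\]
For each group, $\sum_{v\in Q}w'_v(\rho_{v,Q}-1)=f_Qw(Q)-w'(Q)=0$. Also $\sum_vw'_v(\sigma_v-1)=w(\cV)-w'(\cV)$. Substituting $-\ln\rho=\varphi(\rho)-(\rho-1)$ therefore gives
\begin{multline}
\sum_vw'_v\big(\Lambda_v(w')-\Lambda_v(w)\big)\\
=\theta\big(w'(\cV)-w(\cV)\big)+\sum_vw'_vE_v .
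\label{eq:identity}
\end{multline}

Let $g_Q=\min(f_Q,G)$. We claim that for every $v$,
\begin{equation}
d_v\le\sigma_v\big(a_vg_v^--b_vg_v^+\big)+E_v .
\label{eq:claim}
\end{equation}
Suppose first that $\sigma_vG\ge1$. Each $\sigma_vg_Q$ either equals $\rho_{v,Q}$ or lies in $[1,\rho_{v,Q}]$, so $\varphi(\sigma_vg_Q)\le\varphi(\rho_{v,Q})$. Lemma~\ref{l:scalar}, applied to the numbers $\sigma_vg_Q$ for $Q\in\cQ_v$, gives (\ref{eq:claim}).

Suppose instead that $\sigma_vG<1$. Then
\[
E_v\ge\theta(-1-\ln\sigma_v)\ge\theta(\ln G-1)=1 .
\]
Moreover $d_v\le1/2$ and $\sigma_vb_vg_v^+\le1/2$. So (\ref{eq:claim}) holds in this case too.

Multiply (\ref{eq:claim}) by $w'_v$ and sum over $v$. Since $w'_v\sigma_v=w_v$, Lemma~\ref{l:threshold} yields
\[
\sum_vw'_vd_v\le\eta G+\sum_vw'_vE_v .
\]
By hypothesis the left side of (\ref{eq:identity}) is at most $\sum_vw'_vd_v$. The terms $E_v$ cancel, and the lemma follows.
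\end{proof}

\subsection{Throughputs}

\begin{lemma}
\label{l:read}
Let $H_v>0$ for all $v$, and for each link take $\beta_\ell=\min\{1/2,\sqrt{H_\ell r_\ell/\gamma_\ell}\}$, with $\beta_\ell=1/2$ if $\gamma_\ell=0$. If $\sum_cd_v(x^c,y^c)\le H_v$ for all $v$, then (\ref{eq:link}) and (\ref{eq:meter}) hold with $H$ in place of $h$.
\end{lemma}
\begin{proof}
Fix $v$, drop the subscript, and let $L=-\ln(1-\beta)\ge\beta$. The power series give $\ln(1+\beta)\ge\beta-\beta^2/2\ge(1-\beta)L$. By concavity of the logarithm, for $a,b\in[0,\beta]$,
\[
\ln(1+a)+\ln(1-b)\ge\frac L\beta\big((1-\beta)a-b\big).
\]
Summing over the carriers gives $(1-\beta)\sum_ca-\sum_cb\le H$.

For a meter this is (\ref{eq:meter}). For a link it reads $X\ge(1-\beta)\gamma-Hr/\beta$, which is (\ref{eq:link}) when $\beta=\sqrt{Hr/\gamma}$. Otherwise $\gamma<4Hr$, and the right side of (\ref{eq:link}) is not positive.
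\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $H_v=h_v+\theta\ln n$, and run {\sc Freeze} with the step sizes of Lemma~\ref{l:read}. Initially $w(\cV)=n$ and $\Lambda_v(w)=-h_v$. Each $x^c$ is $0$-stable by Lemma~\ref{l:splice}, so Lemma~\ref{l:potential} shows that the final weights satisfy $w(\cV)\le n$. Every share $w_v/w(Q)$ is at most $1$. Hence, for the final weights,
\[
-h_v+\sum_cd_v(x^c,y^c)=\Lambda_v(w)\le\theta\ln w_v\le\theta\ln n .
\]
Lemma~\ref{l:read} now gives the theorem with $h_v+\theta\ln n$ in place of $h_v$. There are only finitely many static allocations, so one of them is returned for a sequence of values of $\theta$ tending to $0$. That allocation satisfies (\ref{eq:link}) and (\ref{eq:meter}).
\end{proof}

\subsection{Conflict graphs}

Now let all carriers be identical, and let the schedules be the independent sets of a graph, with unit rates. Write $\chi_f$ for the fractional chromatic number. Write $\chi_b$ for the least number of colors with which each vertex can get $b$ colors, adjacent vertices getting disjoint sets.

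\begin{cor}
\label{c:graph}
Consider a conflict graph of maximum degree $\Delta\ge1$ and any size, and let $h=\Delta\ln2$.
\begin{enumerate}
\item[(a)] If $C\ge4h/\eps^2$, then for every time-sharing vector $\gamma$ some static allocation has $X_\ell\ge\gamma_\ell-\eps C$ for all $\ell$.
\item[(b)] If $C\ge4h(\Delta+1)/\eps^2$, some static allocation gives every link at least $1-\eps$ times its throughput in the proportionally fair time-sharing optimum.
\item[(c)] For every $b\ge1$, $\chi_b\le\big\lceil\chi_f\cdot(b+2\sqrt{hb}+4h)\big\rceil$.
\end{enumerate}
\end{cor}
\begin{proof}
Part (a) follows from (\ref{eq:link}) and $\gamma_\ell\le C$.

For (b), let $\gamma$ maximize $\sum_j\ln\gamma_j$. Optimality gives $\sum_j\gamma'_j/\gamma_j\le n$ for every time-sharing vector $\gamma'$. Obtain $\gamma'$ by switching $\ell$ on and its neighbors off in every schedule. This gives $C/\gamma_\ell+(n-1-\Delta)\le n$, so $\gamma_\ell\ge C/(\Delta+1)$. Now apply (\ref{eq:link}).

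For (c), take $C$ to be the stated bound. Some time-sharing solution has
\[
\gamma_\ell\ge C/\chi_f\ge b+2\sqrt{hb}+4h\ge(\sqrt h+\sqrt{h+b})^2
\]
for all $\ell$. This implies $\gamma_\ell-2\sqrt{h\gamma_\ell}\ge b$.
\end{proof}

Part (c) says that $\chi_b/b\le(1+\eps)\chi_f$ for some $b=O(\Delta/\eps^2)$, when $0<\eps<1$. Carriers can also be read as the slots of a frame. Part (a) then says that on a single carrier, any achievable rate vector is met to within $\eps$ at every link by a periodic schedule of period $\lceil4h/\eps^2\rceil$.

\section{A More Concrete Model: Heterogeneous LTE System}
\label{s:concrete}

We turn to the downlink model of \cite[Section~V]{AZ}, with finite sets of power levels and rates, both containing zero. Basestation $i$ has a fixed set $U_i$ of links. On each carrier it serves at most one of them, at a power $p_{i,c}\le P_i$. It must also respect the budget $\sum_cp_{i,c}\le p_i$. A link $\ell\in U_i$ can use any available rate up to
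\begin{equation}
B_c\,F\Big(\frac{p_{i,c}\,g_{i\ell c}}{N_c+\sum_{j\ne i}p_{j,c}\,g_{j\ell c}}\Big).
\label{eq:sinr}
\end{equation}
Here $B_c$ is the bandwidth, $N_c$ is the noise, $g_{j\ell c}$ is the gain from $j$ to the user of $\ell$, and $F\ge0$ is nondecreasing. Closed subscriber groups only affect the sets $U_i$, which are arbitrary.

Two features are new. Interference has unbounded range, and the budgets couple the carriers. We handle the first with a noise margin $\delta>0$ and the second with meters.

For each link $\ell$, choose a set $A_\ell$ of basestations that contains its own basestation and satisfies
\begin{equation}
\sum_{j\notin A_\ell}P_j\,g_{j\ell c}\le\delta N_c\quad\text{for all }c .
\label{eq:far}
\end{equation}
Choose sets of basestations, called \emph{clusters}, that cover all basestations and such that each $A_\ell$ lies in some cluster. Put
\[
h_i=\sum_{\text{clusters }K\ni i}\ln\sum_{j\in K}(|U_j|+1).
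\]

\begin{theorem}
\label{t:lte}
Let $0<\eps<1$, and suppose $p_i\ge4h_iP_i/\eps^2$ for all $i$. Let $\gamma$ be achievable by time sharing when the noise is $(1+\delta)N_c$ and the budgets are enforced only on average. Then there is a static choice of users, powers and rates that satisfies (\ref{eq:sinr}), meets every budget, and gives each link $\ell\in U_i$ at least
\[
(1-\eps)\gamma_\ell-2\sqrt{h_ir_\ell\gamma_\ell}.
\]
\end{theorem}
\begin{proof}
Give basestation $i$ a meter that records its power and has peak value $P_i$. Each cluster defines a group, consisting of the links and meters of its basestations. Define $\cN_c$ by the single-carrier constraints above, but in (\ref{eq:sinr}) use the noise $(1+\delta)N_c$ and sum only over $j\in A_\ell\setminus\{i\}$. By (\ref{eq:far}), every schedule in $\cN_c$ is feasible in the true model. Every schedule used to achieve $\gamma$ lies in $\cN_c$, since dropping interferers only helps.

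All coordinates of one basestation belong to the same groups, so a splice treats the basestation as a unit. Within any cluster, the splice equals one of its two parent schedules with some basestations switched off. This preserves the constraint of each link $\ell$ whose set $A_\ell$ lies in that cluster. So (A2) holds.

Mix the time-sharing solution with the zero schedule, giving the latter weight $\eps$. The throughputs become $(1-\eps)\gamma$, and the average power of $i$ becomes at most $(1-\eps)p_i$. Apply Theorem~\ref{t:main} with $\beta=\eps/2$ on the meters. The bound on the links follows from (\ref{eq:link}). By (\ref{eq:meter}), the total power $X_i$ satisfies
\[
(1-\eps/2)X_i\le(1-\eps)p_i+2h_iP_i/\eps\le(1-\eps/2)p_i .\qedhere
\]
\end{proof}

In a planar deployment $h_i$ is logarithmic in the local parameters. Suppose that each unit square holds at most $\nu$ basestations, and that each basestation has at most $m$ users, all within distance $d_0$. Suppose also that $P_jg_{j\ell c}\le sN_c\,\mathrm{dist}(j,\ell)^{-\alpha}$, where $\alpha>2$. The basestations farther than $R\ge1$ from a user then contribute $O_\alpha(\nu sR^{2-\alpha})N_c$ to its interference. So (\ref{eq:far}) holds when $A_\ell$ consists of the basestations within a suitable distance
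\[
R=O_\alpha\big(1+d_0+(\nu s/\delta)^{1/(\alpha-2)}\big)
\]
of the user. Take as clusters the half-open squares of side $4R$ with corners in $2R\,\mathbb Z^2$. Each $A_\ell$ lies in one of them, and each basestation lies in four. Hence
\[
h_i\le4\ln\big((m+1)\,\nu\,(4R+1)^2\big),
\]
however large the deployment is.

\section{Implementation}
\label{s:imp}

As stated, {\sc Freeze} solves a maximum-weight scheduling problem on each carrier, which is NP-hard in general. We now avoid this step.

\subsection{A polynomial-time algorithm}

Call a time-sharing solution \emph{explicit} if each $y^c$ is given as a convex combination of a list of schedules in $\cN_c$. The record of any finite run of MMUO is such a solution.

\begin{theorem}
\label{t:poly}
Assume (A1) and (A2). From the groups and an explicit time-sharing solution, a deterministic algorithm computes a static allocation satisfying (\ref{eq:link}) and (\ref{eq:meter}) with $h_v+2$ in place of $h_v$. It needs no feasibility oracle. The number of arithmetic operations, counting $\exp$ and $\ln$, is polynomial in $n$, $C$, $|\cQ|$ and the lengths of the lists.
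\end{theorem}
\begin{proof}
Take $\theta=1/\ln n$, so that $G=en$. Let $\eta=\theta/(CG)$ and $\xi=1/(2C)$. Use the step sizes of Lemma~\ref{l:read} with $H_v=h_v+2$. We relax {\sc Freeze} in two ways: $x^c$ need only be $\eta$-stable for $(w,y^c)$, and the new weights need only satisfy $D_v-\xi\le\Lambda_v(w)\le D_v$.

By Lemma~\ref{l:potential}, $w(\cV)\le n+1$ throughout. Therefore
\[
\sum_cd_v(x^c,y^c)\le h_v+\theta\ln(n+1)+C\xi\le h_v+2,
\]
where we used $n\ge3$. Lemma~\ref{l:read} gives the stated bounds. It remains to carry out the two relaxed steps.

\emph{Weights.} Iterate (\ref{eq:T}) with target $D-\xi/2$, starting from the old weights. Initially $\|u-T(u)\|_\infty\le1$, because $|d_v|\le\ln2$. By Lemma~\ref{l:fixed}, after $O(\kappa\log n\,\log(2\kappa C))$ rounds every $\Lambda_v$ is within $\xi/2$ of its target.

\emph{Schedules.} Start with any $x$ in the list for carrier $c$. Maximizing $\Gamma(x,y^c,S)$ over $S$ is a maximum-weight closure problem, which one minimum cut solves \cite{Picard}. To see this, create for each $v$ a node of profit $w_va_v\ge0$ and a node of cost $w_vb_v\ge0$. The profit node of $v$ requires every group in $\cQ_v$. Each group requires the cost nodes of all its members.

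If the maximum is at most $\eta$, then $x$ is $\eta$-stable and we stop. Otherwise, since $\Gamma$ is affine in its second argument, some listed schedule $z$ has $\Gamma(x,z,S)>\eta$. Splice $z$ into $x$ on $S$ and repeat. The new schedule is feasible by (A2), and its score is higher by more than $\eta$ by Lemma~\ref{l:splice}. All scores have absolute value at most $(n+1)/2$. So there are at most $(n+1)/\eta=O(Cn^2\log n)$ splices per carrier.
\end{proof}

\subsection{Using CSMA for the scheduling step}

Suppose there are no meters, and that switching a link off preserves feasibility. The random access routine of \cite{AZ} can then take the place of the minimum cuts. For the transmission of $\ell$ at rate $r$, set the product of the access rate and the mean duration to $\exp(Kw_\ell\beta_\ell r/r_\ell)$. By \cite[Corollary~3]{AZ}, the stationary probability of a schedule is proportional to the product of these factors over its active links, that is, to $\exp(KW(x))$.

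A stationary sample thus misses the maximum score by more than $\eta$ with probability at most $|\cN_c|e^{-K\eta}$. Taking $K=\eta^{-1}\ln(C|\cN_c|/\zeta)$ and using Lemma~\ref{l:splice}, we obtain the bounds of Theorem~\ref{t:poly} with probability at least $1-\zeta$. Each link needs only its own target rates $y^c_\ell$, common parameters, and the weights in its groups.

This variant exchanges messages within groups, and we make no claim about the time the routine needs to approach stationarity. The routine is needed only while the allocation is being set up.

\section{Lower Bounds}
\label{s:lower}

Both bounds concern conflict graphs with identical unit-rate carriers. The first shows that the square-root loss in Theorem~\ref{t:main} is necessary, up to a polylogarithmic factor, even at constant degree.

\begin{theorem}
\label{t:lb1}
Let $C\ge2$ and $d=\lceil\log_2(2C)\rceil$. There is a conflict graph of maximum degree at most $21$ with the following properties. The vector $\gamma_\ell=C/4$ is an optimal time-sharing vector for every nondecreasing concave utility. Every static allocation gives some link at most $C/4-\sqrt C/(25d^2)$.
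\end{theorem}
\begin{proof}
Call the nonzero elements of $\mathbb F_2^d$ \emph{forms}. For a form $f$ with at least two ones, let $e(f)$ be the unit vector of its last one, and let $f'=f+e(f)$. Create a \emph{cell} $K_f$ of four mutually conflicting links, indexed by $(s,t)\in\mathbb F_2^2$. Link $(s,t)$ \emph{assigns} the values $s$, $t$ and $s+t$ to the forms $f'$, $e(f)$ and $f$.

Each form $f$ occurs in at least one and fewer than $2^d$ cells. Arrange these cells in a binary tree $T_f$ with at most $d$ levels, rooted at $K_f$ if $f$ has at least two ones. In cells that are adjacent in $T_f$, let two links conflict if they assign different values to $f$. Each link has at most $3+3\cdot3\cdot2=21$ conflicts.

For $z\in\mathbb F_2^d$, activating the link $(\langle f',z\rangle,\langle e(f),z\rangle)$ of each cell $K_f$ is feasible. A uniformly random $z$ activates each link with probability $1/4$. The total throughput of a cell never exceeds $C$, so this solution is optimal by concavity.

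Suppose a static allocation gives every link at least $C/4-q$. Then each cell is idle on at most $4q$ carriers. For each carrier $c$ define $z_c\in\mathbb F_2^d$ as follows. Its $i$th bit is the value assigned to the unit vector $e_i$ by the active link in the root of $T_{e_i}$, or $0$ if that root is idle.

We claim that for each form $f$ with $j$ ones there is a set of at most $2dj$ cells with this property: on any carrier $c$ where none of them is idle, the root of $T_f$ assigns $\langle f,z_c\rangle$ to $f$. For $j=1$ take the root itself. For $j\ge2$ take the set for $f'$, together with the paths from $K_f$ to the roots of $T_{f'}$ and $T_{e(f)}$. Active links along each path agree on its form, which proves the claim by induction.

The root of $T_f$ assigns each of the two values to $f$ on at least $C/2-2q$ carriers. By the claim, $\langle f,z_c\rangle$ takes each value on at least $C/2-2q-8d^2q$ carriers. So $M_f=\sum_c(-1)^{\langle f,z_c\rangle}$ satisfies
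\[
|M_f|\le(4+16d^2)q\le17d^2q\qquad(f\ne0).
\]
On the other hand, by orthogonality of characters,
\[
\sum_{f\in\mathbb F_2^d}M_f^2=2^d\,|\{(c,c'):z_c=z_{c'}\}|\ge2^dC .
\]
The term $f=0$ is $C^2\le2^dC/2$. Hence some $f\ne0$ has $M_f^2\ge C/2$, and $q\ge\sqrt{C/2}/(17d^2)>\sqrt C/(25d^2)$.
\end{proof}

So Corollary~\ref{c:graph}(a) needs $C=\Omega(\eps^{-2}/\log^4(1/\eps))$ already for $\Delta=21$.

Experience with the local lemma suggests that $\ln n$ should simply become $O(\log\Delta)$. Our second bound shows that this is false.

\begin{theorem}
\label{t:lb2}
For every $C\ge2$ there is a conflict graph whose maximum degree satisfies $\ln\Delta=O(\sqrt C\log^{3/2}C)$, in which time sharing gives every link at least $C/4$, but every static allocation leaves some link with no carrier.
\end{theorem}
\begin{proof}
Let $k=C+1$ and $R=\lceil\sqrt{2k\ln(2k)}\rceil$. The links are the points $v\in\mathbb Z^k$ with $\|v\|_\infty=R$. Links $u$ and $v$ conflict if $\|u+v\|_1\le R$. No link conflicts with itself, and $\Delta\le(2k+1)^R$.

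For $g\in\{\pm1\}^k$, the set $\{v:\langle g,v\rangle\ge R\}$ is independent. For uniformly random $g$ it contains any given $v$ with probability at least $1/4$. Indeed, some coordinate contributes $R$ with probability $1/2$, and independently the others have a nonnegative sum with probability at least $1/2$.

Suppose that independent sets $I_1,\dots,I_C$ cover all links. We may take them to be nonempty. Using $\ell_1$ distance, define
\[
F_c(v)=\mathrm{dist}(v,I_c)-\mathrm{dist}(-v,I_c).
\]
This function is odd and $2$-Lipschitz. If $v\in I_c$, then $\mathrm{dist}(-v,I_c)>R$, so $|F_c(v)|>R$.

For $x$ on the boundary of $[-R,R]^k$, round each coordinate independently to one of its adjacent integers, preserving its mean. The result $Z(x)$ is a link. The map $x\mapsto(\mathbb E\,F_c(Z(x)))_{c\le C}$ is continuous and odd, from a $C$-dimensional sphere to $\mathbb R^C$. By the Borsuk--Ulam theorem \cite{Mat}, it vanishes at some $x$.

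Changing one of the $k$ independent coordinates of $Z(x)$ changes $F_c$ by at most $2$. The bounded differences inequality \cite{McD} gives
\[
\Pr\big[\,|F_c(Z(x))|>R\,\big]\le2e^{-R^2/(2k)}\le1/k .
\]
Since $C<k$, some link has $|F_c|\le R$ for all $c$. That link lies in no $I_c$, a contradiction.
\end{proof}

Thus for any $\eps<1/4$, a guarantee like Corollary~\ref{c:graph}(a) needs $\Omega(\log^2\Delta/(\log\log\Delta)^3)$ carriers for infinitely many $\Delta$.

\section{Previous Work}
\label{s:prev}

\paragraph*{CSMA-based algorithms}
The optimality of adaptive CSMA is due to Jiang and Walrand \cite{JW} and Liu et al.\ \cite{Liu}. It was extended to several carriers in \cite{Pro} and to several rates in \cite{AZ}. Zocca \cite{Zocca} studies starvation in multi-channel CSMA. The closest work to ours is that of Huang and Lin \cite{HL}, who had the idea of holding a good schedule on each of many virtual channels in order to avoid starvation. Their number of channels is logarithmic in the network size. Shah and Shin \cite{SS} obtain size-independent delay by decomposing the conflict graph, which requires polynomial growth.

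\paragraph*{OFDM resource allocation}
Yu and Lui \cite{YL} observed that many carriers can imitate time sharing, in a limit with the set of users fixed. Zhuang et al.\ \cite{Zhuang} use the fact that an optimal solution needs no more reuse patterns than there are user groups. For large networks they combine a relaxation by local patterns with hypergraph coloring. Theorem~\ref{t:main} shows that, under (A2), the number of patterns needed to approximate every link's throughput depends only on local quantities.

\paragraph*{Sparse convex combinations and colorings}
With one group, Theorem~\ref{t:main} is the sampling bound of Alth\"ofer \cite{Alt} and Lipton and Young \cite{LY}, and {\sc Freeze} becomes a standard multiplicative-weights method \cite{Young,AHK}. Klein and Young \cite{KY} show that the factor $\eps^{-2}\log n$ is necessary for general packing and covering problems. Bousquet, Esperet and Pirot \cite{BEP} construct fractional colorings with few colors per vertex that approach Brooks' bound, or are near-optimal on grids and certain sparse graphs. Balliu, Kuhn and Olivetti \cite{BKO} approximate $\chi_f$ on general graphs by random clustering. We know of no earlier bound of the type of Corollary~\ref{c:graph}(c) that covers all bounded-degree graphs and is independent of $n$.

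\paragraph*{Techniques}
Improving a solution by minimum cuts, as in Section~\ref{s:imp}, follows the expansion moves of Boykov, Veksler and Zabih \cite{BVZ}. The iteration (\ref{eq:T}) resembles standard power control \cite{Yates}. Theorem~\ref{t:lb1} combines the consistency graph of \cite{FGLSS} with a standard bound on small-bias sets \cite{NN}. Theorem~\ref{t:lb2} uses a discrete Borsuk graph, in the tradition of Lov\'asz \cite{Lov}; related graphs on the hypercube appear in \cite{AHLSW}. The new ingredient in the upper bound is the pairing of the local potential (\ref{eq:lambda}) with Lemma~\ref{l:threshold}.

\section{Conclusion}

Under local feasibility constraints, a static allocation can reproduce any time-sharing throughputs, with a loss at each link that depends only on that link's throughput, peak rate and groups. Given an explicit time-sharing solution, an allocation with nearly the same guarantee can be found in polynomial time. Finding the optimal time-sharing solution remains a separate task.

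The dependence on the accuracy is settled up to logarithmic factors. The dependence on the degree of a general conflict graph is not: at constant accuracy our bounds leave a gap between roughly $\log^2\Delta$ and $\Delta$. When the carriers differ, this question is tied to list coloring. Treating colors as carriers, a polylogarithmic replacement for $h_\ell$ in Theorem~\ref{t:main} would give a polylogarithmic bound on the choice number of bipartite graphs of maximum degree $\Delta$, a weak form of a conjecture of Alon and Krivelevich \cite{AK}.

\end{document}
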